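# THE PRICE OF VOLUME BALANCE IN APPROXIMATION BY BINARY SPACE PARTITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dekel and Leviatan's theory of geometric wavelets assumes that each cut of a binary space partition leaves at most a fraction $\rho<1$ of the volume on either side. We ask what this assumption costs and whether the value of $\rho$ matters. Consider $L_p$ approximation on $[0,1]^d$, by piecewise polynomials on the prunings of one tree, of a function that lies in some $L_q$, $q>p$. We prove that the attainable algebraic rates are the same for all $1/2<\rho<1$, up to logarithmic factors. A rate $n^{-\alpha}$ on an unrestricted tree yields the rate $n^{-\alpha/\lceil d/2\rceil}$ on a balanced one, again up to logarithms, and $\lceil d/2\rceil$ cannot be replaced by a smaller constant. In the plane, therefore, balance costs at most logarithms. The geometric B-spaces are more sensitive than the rates: for $d\ge3$ they increase strictly with $\rho$, even within the bounded functions.

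**Key words.** binary space partitions, geometric wavelets, geometric B-spaces, balanced trees, nonlinear approximation

**AMS subject classifications.** 41A15, 41A25, 41A63, 52B05, 68U05

## 1. Introduction

A binary space partition (BSP) of $D:=[0,1]^d$, $d\ge2$, is obtained by cutting $D$ with a hyperplane, cutting each of the two pieces again, and continuing indefinitely. The pieces, called *cells*, form a binary tree $\mathcal P$. To approximate $f\in L_p(D)$, $0<p<\infty$, one adapts the tree to $f$, prunes it, and fits a polynomial on each leaf. This is the image coding scheme of Radha, Vetterli, and Leonardi [12].

Dekel and Leviatan [7] developed a smoothness theory for this scheme. They work with the class $\mathrm{BSP}(\rho)$ of partitions in which

$$|\Omega'|\le\rho|\Omega|\qquad\text{whenever }\Omega'\text{ is a child of }\Omega. \tag{1.1}$$

We call such partitions *$\rho$-balanced*. Thus $\mathrm{BSP}(1)$ is the class of all partitions. Fix $r\in\mathbb N$, and let $E(f,\Omega)_p$ be the error of best approximation in $L_p(\Omega)$ from the space $\Pi_{r-1}$ of polynomials of total degree less than $r$. For $\alpha>0$ and $1/\tau=\alpha+1/p$, put

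$$|f|_{\alpha,\mathcal P}:=\Big(\sum_{\Omega\in\mathcal P}\big(|\Omega|^{-\alpha}E(f,\Omega)_\tau\big)^\tau\Big)^{1/\tau}. \tag{1.2}$$

The *geometric B-space* $\mathcal{GB}^{\alpha,r}_\tau(\rho)$ consists of those $f\in L_p(D)$ for which (1.2) is finite for some $\mathcal P\in\mathrm{BSP}(\rho)$. In [7] a modulus of smoothness stands in place of $E$. The two are equivalent, uniformly over convex domains, by the Whitney estimate of [6].

In [7] the parameter is fixed in $(3/4,1)$, omitted from the name of the space, and not enforced in the experiments. Yet (1.1) is not obviously harmless. An uneven cut has to be prepared by auxiliary cuts, these fragment the cells below them, and the fragments need auxiliary cuts of their own. A constant loss at each level could change the rate of approximation. So does the theory depend on $\rho$, and does it describe approximation on unrestricted trees?

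Throughout, $\kappa:=\lceil d/2\rceil$. In the first two answers below, $f\in L_q(D)$ for some $q>p$.

1. The supremum of the $\alpha$ for which $f\in\mathcal{GB}^{\alpha,r}_\tau(\rho)$ is the same for all $1/2<\rho<1$. It equals the critical exponent of approximation by prunings of a balanced tree (Theorem 3.2).
2. Imposing balance divides the critical exponent by at most $\kappa$, and this constant is best possible (Theorems 3.2 and 3.3).
3. For $d\ge3$, the spaces $\mathcal{GB}^{\alpha,r}_\tau(\rho)$, $1/2<\rho<1$, are nevertheless all different (Theorem 4.1).

Condition (1.1) descends from the weak local regularity of triangulations of Karaivanov and Petrushev [9], and a version of it is assumed in the smoothness analysis of random forests [8]. We know of no earlier comparison of the rates or spaces for different values of $\rho$. In computational geometry, Paterson and Yao [11] construct partitions of size $O(n\log n)$ for $n$ disjoint segments in the plane, and of size $O(n^{d-1})$ for $n$ nonintersecting facets when $d\ge3$. Arya [2] proves trade-offs between size and height for axis-parallel partitions in the plane. These results place no condition on volumes, and they concern one finite configuration. Here a single balanced tree has to serve all accuracies. The tools that we borrow are credited where they are used.

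Section 2 describes a randomized rebalancing algorithm and bounds the number of cells it creates. Section 3 derives the results on rates. Section 4, which uses only the preliminaries of section 2, separates the spaces. Section 5 discusses what remains open.

## 2. Balanced partitions and the rebalancing algorithm

A *convex body* is a compact convex set with nonempty interior. All cells are convex bodies, and the root has level $0$. A *pruning* $T$ of $\mathcal P$ is a finite subtree that contains the root and in which each node has two children or none. We write $\#T$ for its number of leaves.

We use two facts about a convex body $\Omega\subset\mathbb R^d$. First, by [7, Lemma 2.4(b)], for $0<p_1,p_2\le\infty$,

$$\|P\|_{L_{p_1}(\Omega)}\le C(d,r,p_1,p_2)\,|\Omega|^{1/p_1-1/p_2}\|P\|_{L_{p_2}(\Omega)},\qquad P\in\Pi_{r-1}. \tag{2.1}$$

Second, if $\ell$ is a nonconstant affine function, $\operatorname{osc}_\Omega\ell:=\sup_\Omega\ell-\inf_\Omega\ell$, and $J$ is an interval, then

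$$|\{x\in\Omega:\ell(x)\in J\}|\le\frac{d\,|J|}{\operatorname{osc}_\Omega\ell}\,|\Omega|. \tag{2.2}$$

Indeed, if $|\nabla\ell|=1$, then $\Omega$ contains two opposite cones of total height $\operatorname{osc}_\Omega\ell$ over any section $\Omega\cap\{\ell=t\}$. The section therefore has measure at most $d|\Omega|/\operatorname{osc}_\Omega\ell$.

Let $\mathcal P\in\mathrm{BSP}(1)$ and $1/2<\rho<1$. We build a random $\mathcal Q\in\mathrm{BSP}(\rho)$, starting from $D$ and treating each cell $\Delta$ as follows.

1. Find the smallest cell of $\mathcal P$ that contains $\Delta$, and call it the *guide* of $\Delta$.
2. Draw $U$ uniformly from $[1-\rho,\rho]$, independently of all other draws.
3. Cut $\Delta$ in the volume ratio $U:(1-U)$ by a hyperplane parallel to the one that cuts its guide.

If infinitely many cells of $\mathcal P$ contain $\Delta$, we use a hyperplane $x_1=\mathrm{const}$ in step 3. Only the directions of the cuts of $\mathcal P$ are copied. Cutting at a random quantile, so that nearby points are rarely separated, is a device used in nearest neighbor search [5].

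Given a pruning $T$ of $\mathcal P$, call a cell of $\mathcal Q$ *unresolved* if it is contained in no leaf of $T$. Let $u_m(T)$ be the number of unresolved cells of level $m$. Let $N(T)$ be the least number of $d$-simplices with disjoint interiors that cover $D$, each lying in a leaf of $T$.

**THEOREM 2.1.** *For every pruning $T$ of $\mathcal P$ and every $m\ge1$,*

$$\mathbb E\,u_m(T)\le C(d,\rho)\,N(T)\,m^{2d}. \tag{2.3}$$

*Proof.* Fix an optimal family of simplices, and put $\eta:=(1-\rho)^m/(2d(d+1))$. For a simplex $S$ of the family, with barycentric coordinates $\lambda_0,\dots,\lambda_d$, let $S_\eta$ be the set where all $\lambda_j\ge\eta$. By (2.2), the sets $S_\eta$ cover $D$ except for volume at most $(1-\rho)^m/2$. A cell of $\mathcal Q$ of level $m$ has volume at least $(1-\rho)^m$, so it meets one of them.

Classify the points of $S_\eta$ by the index $i$ of a largest coordinate and by the integer parts of

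$$\frac{\log(\lambda_i/\lambda_j)}{\log(1+1/m)},\qquad j\ne i.$$

There are at most $Cm^{2d}$ classes. (They play the role of Macbeath regions; see [3].) On a class $B$, each ratio $\lambda_j/\lambda_i$ varies by a factor of at most $1+1/m$. Since the coordinates sum to one, each $\lambda_j$ varies by a factor of at most $(1+1/m)^2\le1+3/m$. An affine function $\ell$ that is nonnegative on $S$ is a nonnegative combination of the $\lambda_j$, and so

$$\operatorname{osc}_B\ell\le\frac3m\inf_B\ell. \tag{2.4}$$

Fix $B$, and let $X_i$ count the unresolved cells of level $i$ that meet $B$. Let $\Delta$ be such a cell. Its guide is an internal node of $T$. The guide meets the interior of the leaf containing $S$, so it is an ancestor of that leaf. Hence the cut of the guide can be written as $\{\ell=0\}$ with $\ell\ge0$ on $S$.

Since $\Delta$ lies in neither child of its guide, $\ell$ takes a negative value on $\Delta$. As $\Delta$ also meets $B$, we get $\operatorname{osc}_\Delta\ell\ge\inf_B\ell$. Both children of $\Delta$ can meet $B$ only if $\Delta$ is cut along $\{\ell=t\}$ with $\inf_B\ell\le t\le\sup_B\ell$. By (2.2) and (2.4), this has conditional probability at most $3d/((2\rho-1)m)$.

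The parent of an unresolved cell is unresolved. Therefore

$$\mathbb E X_m\le\Big(1+\frac{3d}{(2\rho-1)m}\Big)^m\le e^{3d/(2\rho-1)}.$$

Summing over all classes of all the simplices gives (2.3). ∎

**LEMMA 2.2.** *If $T$ has $n$ leaves and depth $h$, then*

$$N(T)\le n(2d+h)^d\qquad\text{and}\qquad N(T)\le C(d)\,n^\kappa. \tag{2.5}$$

*Proof.* A complete flag of faces of a $d$-polytope is obtained by intersecting successively with $d$ facets. A polytope with $F$ facets thus has at most $F^d$ vertices, and at most $F^d$ simplices in its barycentric subdivision. A leaf has at most $2d+h$ facets, which gives the first bound.

For the second we use the observation of Akopyan and Karasev [1, Lemma 3.5] that a BSP is a limit of partitions defined by a maximum of affine functions. Fix an equation $\ell_\Omega=0$ for the cut of each internal node $\Omega$. For a leaf $\Lambda$ with proper ancestors $\Omega_0\supset\dots\supset\Omega_{j-1}$, and for small $\varepsilon>0$, set

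$$g_\Lambda:=c_\Lambda+\sum_{i<j}\pm\,\varepsilon^i\ell_{\Omega_i},\qquad |c_\Lambda|\le\varepsilon^n,$$

where each sign makes its term nonnegative on $\Lambda$. If $x\in\operatorname{int}\Lambda$, and $\Omega_i$ is the last common ancestor of $\Lambda$ and another leaf $\Lambda'$, then for small $\varepsilon$

$$g_\Lambda(x)-g_{\Lambda'}(x)=2\varepsilon^i|\ell_{\Omega_i}(x)|+O(\varepsilon^{i+1})>0. \tag{2.6}$$

For large $M$ and generic constants $c_\Lambda$, the polytope

$$\{(x,y):x\in D,\ \max_\Lambda g_\Lambda(x)\le y\le M\}\subset\mathbb R^{d+1}$$

is simple and has at most $n+2d+1$ facets. By the upper bound theorem [10], a $(d+1)$-polytope with $F$ facets has $O(F^{\lfloor(d+1)/2\rfloor})$ vertices. Each vertex of a simple one lies in $(d+1)!$ complete flags. Projecting the barycentric subdivision of the lower boundary therefore gives a triangulation of $D$ with at most $Cn^\kappa$ simplices. Label each simplex by a leaf $\Lambda$ for which $g_\Lambda$ is maximal on it.

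Let $\varepsilon\to0$ along a sequence on which the number of simplices and their labels are constant and all vertices converge. The nondegenerate limit simplices cover $D$ and have disjoint interiors. By (2.6), the interior of a limit simplex labeled $\Lambda$ misses the interiors of all other leaves, so the simplex lies in $\Lambda$. ∎

Let $T^{[m]}$ be the pruning of $\mathcal Q$ whose internal nodes are the unresolved cells of level less than $m$. Then

$$\#T^{[m]}=1+\sum_{i<m}u_i(T), \tag{2.7}$$

and its unresolved leaves have total volume at most $\rho^mu_m(T)$. Take $m$ to be a large multiple of $\log(n/\varepsilon)$, and choose a realization for which $\sum_{i\le m}u_i(T)$ is at most its mean. This gives the following finite form of the result.

**COROLLARY 2.3.** *Let $T$ be a finite BSP tree with $n$ leaves, let $1/2<\rho<1$, and let $0<\varepsilon<1/2$. There is a finite $\rho$-balanced tree with at most $C(d,\rho)\,n^\kappa\log^{2d+1}(n/\varepsilon)$ leaves, such that those not contained in a leaf of $T$ have total volume at most $\varepsilon$.*

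## 3. Approximation rates with and without balance

Define

$$e(f,T):=\Big(\sum_{\Lambda\text{ leaf of }T}E(f,\Lambda)_p^p\Big)^{1/p},\qquad t_n(f,\mathcal P):=\min_{\#T\le n}e(f,T),$$

where $T$ ranges over the prunings of $\mathcal P$. For $1/2<\rho\le1$, the *critical exponent* is

$$a_\rho(f):=\sup\{\alpha\ge0:\ t_n(f,\mathcal P)=O(n^{-\alpha})\text{ for some }\mathcal P\in\mathrm{BSP}(\rho)\}.$$

**THEOREM 3.1.** *Let $f\in L_q(D)$, $p<q\le\infty$, and suppose that $t_n(f,\mathcal P)=O(n^{-\alpha})$ for some $\mathcal P\in\mathrm{BSP}(1)$ and $\alpha>0$. For $1/2<\rho<1$, the partition $\mathcal Q\in\mathrm{BSP}(\rho)$ of section 2 almost surely satisfies*

$$t_n(f,\mathcal Q)=O\big((n^{-1}\log^{3d+5}n)^{\alpha/\kappa}\big). \tag{3.1}$$

*If $\mathcal P\in\mathrm{BSP}(\rho')$ for some $\rho'<1$, then (3.1) holds with $1$ in place of $\kappa$.*

**THEOREM 3.2.** *Let $f\in L_q(D)$, $p<q\le\infty$. Then $a_\rho(f)$ has the same value $a(f)$ for all $1/2<\rho<1$. For each such $\rho$, with $\sup\emptyset:=0$,*

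$$a(f)=\sup\{\alpha>0:f\in\mathcal{GB}^{\alpha,r}_\tau(\rho)\}.$$

*Moreover,*

$$a_1(f)/\kappa\le a(f)\le a_1(f). \tag{3.2}$$

*In particular, $a(f)=a_1(f)$ when $d=2$.*

**THEOREM 3.3.** *Let $d\ge3$. For every $\alpha>0$ there is a bounded $f$ with*

$$a_1(f)\ge\alpha,\qquad a(f)\le\frac\alpha\kappa+\frac{2(\kappa-1)}{\kappa p}.$$

*Hence $\kappa$ cannot be replaced in (3.2) by a smaller constant.*

We start with the use of the integrability assumption. With $\theta:=1/p-1/q>0$, Hölder's inequality gives

$$\|f\|_{L_p(V)}\le\|f\|_q|V|^\theta. \tag{3.3}$$

Let $\mathcal P\in\mathrm{BSP}(\rho)$, $\rho<1$. If we delete all nodes of level greater than $m$ from a pruning with $n$ leaves, the new leaves have total volume at most $n\rho^m$. So $e(f,T)^p$ grows by at most $\|f\|_q^p(n\rho^m)^{\theta p}$. Consequently, if $t_n(f,\mathcal P)=O(n^{-\beta})$, there are prunings $T_k$, $k\ge1$, with

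$$\#T_k\le2^k,\qquad \operatorname{depth}T_k\le Ck,\qquad e(f,T_k)\le C2^{-k\beta}. \tag{3.4}$$

*Proof of Theorem 3.1.* Choose prunings $T_k$ of $\mathcal P$ with $\#T_k\le2^k$ and $e(f,T_k)\le C2^{-k\alpha}$. By Lemma 2.2, $N(T_k)\le C2^{\kappa k}$. If $\mathcal P$ is balanced, choose them as in (3.4), so that $N(T_k)\le C2^kk^d$.

By Theorem 2.1, the sum

$$\sum_{k,m\ge1}\frac{u_m(T_k)}{N(T_k)\,k^2m^{2d+2}}$$

has finite expectation. Almost surely, then, its terms are bounded. Fix such a realization, and let $m=Ak$ for a large integer $A$. By (2.7), $\#T_k^{[m]}\le CN(T_k)k^{2d+5}$.

On each resolved leaf of $T_k^{[m]}$ use the best polynomial of the leaf of $T_k$ containing it, and on the other leaves use zero. By (3.3),

$$e(f,T_k^{[m]})^p\le e(f,T_k)^p+\|f\|_q^p\big(\rho^mu_m(T_k)\big)^{\theta p}\le C2^{-k\alpha p},$$

provided $A$ is large enough. Both assertions follow from the monotonicity of $t_n$. ∎

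The next lemma is a version, for prunings, of the direct and inverse estimates on a fixed partition in [7, 9]. We include the short argument.

**LEMMA 3.4.** *Let $f\in L_q(D)$, $q>p$, and $\mathcal P\in\mathrm{BSP}(\rho)$, $\rho<1$.*

(a) *If $t_n(f,\mathcal P)=O(n^{-\beta})$ and $0<\alpha<\beta$, then $|f|_{\alpha,\mathcal P}<\infty$.*

(b) *If $|f|_{\alpha,\mathcal P}<\infty$ and $\beta<\alpha$, then $t_n(f,\mathcal P)=O(n^{-\beta})$.*

*Proof.* Put $b(\Omega):=|\Omega|^{-\alpha}E(f,\Omega)_\tau$. Then $b(\Omega)\le E(f,\Omega)_p$ by Hölder's inequality. Note also that $1-\tau/p=\alpha\tau$.

(a) Replace $T_k$ in (3.4) by the union of $T_1,\dots,T_k$ and all cells of level at most $k$. These prunings increase to $\mathcal P$ and have at most $C2^k$ leaves, and the other two bounds persist. Let $\mathcal I_k$ be the set of nodes that are internal in $T_{k+1}$ but not in $T_k$. Each of them lies in a leaf of $T_k$, and they occupy at most $Ck$ levels. Hence $\sum_{\mathcal I_k}b(\Omega)^p\le Ck2^{-k\beta p}$. By Hölder's inequality,

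$$\sum_{\Omega\in\mathcal I_k}b(\Omega)^\tau\le Ck^{\tau/p}2^{-k(\beta-\alpha)\tau},$$

which is summable in $k$.

(b) Assume $|f|_{\alpha,\mathcal P}\le1$. Let $P_\Omega$ be a best approximation to $f$ in $L_\tau(\Omega)$, and let $f_m:=\sum\mathbf 1_\Omega P_\Omega$, summed over level $m$. Then $\|f-f_m\|_\tau\le\rho^{m\alpha}\to0$. For a child $\Omega'$ of $\Omega$, (2.1) and (1.1) show that the geometric wavelet $\psi_{\Omega'}:=\mathbf 1_{\Omega'}(P_{\Omega'}-P_\Omega)$ satisfies $\|\psi_{\Omega'}\|_p\le Cb(\Omega)$.

For $0<\varepsilon<1/2$, let $T$ be the smallest pruning in which every cell with $b(\Omega)>\varepsilon$ is internal. At level $m$ we have $b(\Omega)\le\|f\|_q\rho^{m\theta}$, so $\#T\le C\varepsilon^{-\tau}\log(1/\varepsilon)$. Let $w_m$ be the sum of the wavelets of the children of those cells of level $m$ that are not internal nodes of $T$. Then

$$f-\sum_{\Lambda\text{ leaf of }T}\mathbf 1_\Lambda P_\Lambda=\sum_{m\ge0}w_m\quad\text{in }L_\tau,\qquad \|w_m\|_p^p\le C\min(\varepsilon,\rho^{m\theta})^{p-\tau}.$$

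With $\mu:=\min(1,p)$, summing $\|w_m\|_p^\mu$ gives $e(f,T)\le C\varepsilon^{\alpha\tau}\log^{1/\mu}(1/\varepsilon)$. This proves (b). ∎

*Proof of Theorem 3.2.* The second assertion of Theorem 3.1 gives the independence of $\rho$, and Lemma 3.4 identifies the common value. The left inequality in (3.2) follows from (3.1), and the right one from $\mathrm{BSP}(\rho)\subset\mathrm{BSP}(1)$. ∎

For Theorem 3.3 we count vertices, in the spirit of the lower bounds for linear decision trees of Yao and Rivest [13]. We need a form of this argument that survives approximation.

**LEMMA 3.5.** *Let $B:=[-1,1]^\nu$, and let $g$ be the indicator of $[0,\infty)^\nu$. Suppose that $B$ is covered by finitely many convex polytopes $\Lambda$, none of which has a vertex in $B$. Then, for any $P_\Lambda\in\Pi_{r-1}$,*

$$\sum_\Lambda\|g-P_\Lambda\|^p_{L_p(\Lambda\cap B)}\ge c(\nu,r,p)>0.$$

*Proof.* Let $O:=[0,1/(16r\nu)]^\nu$, and suppose that $x\in\Lambda\cap O$. By Carathéodory's theorem, $x$ is a convex combination of vertices in which some vertex $v$ has weight at least $1/(\nu+1)$. Thus $x+t(v-x)\in\Lambda$ for $|t|\le1/\nu$. Since $\|v-x\|_\infty\ge1/2$, there is a vector $h$ with $\|h\|_\infty=1/(2\nu)$ and $x\pm h\in\Lambda\cap B$. One of these two points, say $w$, has a coordinate at most $-1/(4\nu)$.

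For $y\in\Lambda\cap O$, put $y_j:=y+\frac j{2r}(w-y)\in\Lambda\cap B$, $0\le j\le r$. Then $g(y_0)=1$ and $g(y_j)=0$ for $j\ge1$. The $r$th difference of $g-P_\Lambda$ at these points is $\pm1$, so

$$1\le C\sum_{j=0}^r|(g-P_\Lambda)(y_j)|^p.$$

Each map $y\mapsto y_j$ is a homothety with Jacobian at least $2^{-\nu}$. Integration gives $|\Lambda\cap O|\le C\|g-P_\Lambda\|_{L_p(\Lambda\cap B)}^p$, and it remains to sum over $\Lambda$. ∎

*Proof of Theorem 3.3.* Let $\nu:=2\kappa-1$, which equals $d$ or $d-1$. For $n\ge2$, let $G_n$ be the part of $[0,1]^2$ above the polygonal line through the points $v_i:=(i/n,i^2/n^2)$, $0\le i\le n$. Let $h_n$ take the values $0$ and $1$ alternately on the intervals $[i/n,(i+1)/n)$. Define

$$g_n(x):=h_n(x_\nu)\prod_{j=1}^{\kappa-1}\mathbf 1_{G_n}(x_{2j-1},x_{2j}).$$

This function is constant a.e. on each leaf of a tree with $\kappa n$ leaves: first cut out the product of the polygons, one facet at a time, and then slice it.

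For $1\le i<n$, consider the parallelograms

$$\{v_i+s(v_{i+1}-v_i)+t(v_{i-1}-v_i):\ |s|,|t|\le1/5\}.$$

They are disjoint, lie in $[0,1]^2$, and have area $8/(25n^3)$. In each of them $G_n$ is the quadrant $s,t\ge0$. Form all products of $\kappa-1$ such parallelograms with an interval $|x_\nu-i/n|\le1/(3n)$, $1\le i<n$. We obtain $(n-1)^\kappa$ disjoint parallelepipeds in $[0,1]^\nu$, each of volume $cn^{2-3\kappa}$. On each of them $g_n$ is an affine copy of the function in Lemma 3.5.

Suppose that $D$ is dissected into at most $M$ convex polytopes $\Lambda$, each with at most $F$ facets. If $\nu=d$, at most $MF^d$ of the parallelepipeds contain a vertex, and Lemma 3.5 applies to the others. Therefore

$$2MF^d\le(n-1)^\kappa\quad\Longrightarrow\quad\sum_\Lambda E(g_n,\Lambda)_p^p\ge cn^{-2(\kappa-1)}. \tag{3.5}$$

If $\nu=d-1$, we get (3.5) by applying the same argument to almost every section $x_d=\mathrm{const}$ and integrating.

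Let $D_k:=[1/(k+1),1/k]\times[0,1]^{d-1}$, $k\ge1$. On $D_k$, let $f$ be the affinely rescaled copy of $2^{-k\alpha}g_{2^k}$. Cut off the slabs $D_k$ in turn, and use the tree described above in each. Resolving the first $k$ slabs takes $O(2^k)$ leaves and leaves an error of at most $2^{-k\alpha}$. Thus $a_1(f)\ge\alpha$.

Now suppose that a balanced partition gives the rate $n^{-\beta}$, and take prunings $T_l$ as in (3.4). Their leaves, intersected with any $D_k$, have at most $C_1l$ facets. Let $k$ be the least integer with $(2^k-1)^\kappa\ge2^{l+1}(C_1l)^d$, so that $k=l/\kappa+O(\log l)$. By (3.5),

$$C2^{-l\beta}\ge e(f,T_l)\ge ck^{-2/p}\,2^{-k(\alpha+2(\kappa-1)/p)}.$$

Letting $l\to\infty$ gives $\kappa\beta\le\alpha+2(\kappa-1)/p$. The last assertion of the theorem follows by taking $\alpha$ large. ∎

The same example shows that the power $n^\kappa$ in Corollary 2.3 cannot be lowered. Apply the corollary to the tree of $g_n$, with $\varepsilon$ a small multiple of $n^{-2(\kappa-1)}$, truncate the resulting tree at depth $C\log n$, and use (3.5).

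## 4. Dependence of the geometric B-spaces on the balance parameter

Theorem 3.2 suggests that the spaces themselves might not depend on $\rho$. From dimension three on, this is false.

**THEOREM 4.1.** *Let $d\ge3$, $1/2<\rho<1$, $0<p<\infty$, $r\in\mathbb N$, $\alpha>0$, and $1/\tau=\alpha+1/p$. There is a bounded function in $\mathcal{GB}^{\alpha,r}_\tau(\rho)$ that belongs to no space $\mathcal{GB}^{\alpha,r}_\tau(\rho_0)$ with $1/2\le\rho_0<\rho$.*

The function will be supported on thin tubes. A $\rho$-balanced tree can isolate each tube whole, whereas a $\rho_0$-balanced tree has to chop many of them into short pieces.

Write $x=(u,z)$ with $u\in\mathbb R^2$ and $z\in Z:=[0,1]^{d-2}$, and let $\pi(x):=z$. A *tube* is a set

$$\{(u,z):z\in Z,\ u\in R+(z_1-\tfrac12)b\},$$

where $R$ is an axis-parallel rectangle and $b\in\mathbb R^2$. It is the image of $D$ under an affine map that preserves $z$ and carries tubes to tubes. We use these maps to copy constructions from $D$ into any tube.

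Fix $1/2\le\rho_0<\rho<1$. By a *competitor* we mean a $\rho_0$-balanced BSP of any convex body in $\mathbb R^2\times Z$. The maps just described, and their inverses, carry competitors to competitors.

**PROPOSITION 4.2.** *For every $0<\delta<1$ there is a finite $\rho$-balanced tree with root $D$, and a nonempty family $\mathcal A$ of its leaves, all of them tubes, with the following property. For every competitor $\mathcal Q$, at most half of the tubes in $\mathcal A$ contain a cell $\Omega\in\mathcal Q$ with $|\pi\Omega|\ge\delta$.*

We obtain the proposition by iterating one finite configuration. Let $1/h$ be a positive integer, and divide $Z$ into grid cubes of side $h$. Suppose that $\mathcal Q$ is a competitor and that $\mathcal S$ is a finite family of its cells with disjoint interiors. For a set $V$ that contains a member of $\mathcal S$, let $\langle V\rangle$ be the smallest cell of $\mathcal Q$ containing all members that lie in $V$. Put

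$$\phi(V):=|\pi(\langle V\rangle\cap V)|\in[0,1].$$

This quantity is nondecreasing in $V$.

**LEMMA 4.3.** *There are $\gamma>0$ and tubes $A_1,\dots,A_k$, which are leaves of a finite $\rho$-balanced tree with root $D$, such that the following holds for all $\mathcal Q$ and $\mathcal S$ as above. Suppose that every member of $\mathcal S$ lies in some $A_i$, that every $A_i$ contains a member, and that the projections of all members contain a common grid cube $I$. Then*

$$\phi(A_i)\le\phi(D)-\gamma\quad\text{for some }i. \tag{4.1}$$

The construction uses two nearly touching layers of crossing lines as an obstacle to convex cells, an idea that goes back to Chazelle [4]. Here such obstacles force the order of the cuts.

*Proof. Step 1: the walls.* Choose $\lambda\in(1-\rho,1-\rho_0)$, and put $a:=(1+\lambda)/2$. Let

$$R^-:=[\tfrac12,a]\times[\tfrac12,\tfrac34],\qquad R^+:=[a,1]\times[\tfrac12+\zeta,\tfrac34-\zeta],$$

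where $\zeta\le1/16$ is a power of $1/2$ so small that

$$|R^-|/|R^+|<(1-\rho_0)/\rho_0. \tag{4.2}$$

We call the following six segments *walls*:

$$\begin{aligned}
W_1&:=\{\tfrac12\}\times[0,1], & W_2&:=[\tfrac12,1]\times\{\tfrac12\}, & W_3&:=[\tfrac12,1]\times\{\tfrac34\},\\
W_4&:=\{a\}\times[\tfrac12,\tfrac34], & W_5&:=[a,1]\times\{\tfrac12+\zeta\}, & W_6&:=[a,1]\times\{\tfrac34-\zeta\}.
\end{aligned}$$

Cut $[0,1]^2$ along $W_1,W_2,W_3,W_4$ in this order. Then reach $W_5$ and $W_6$ by repeated horizontal bisection of $[a,1]\times[\frac12,\frac34]$. The cut along $W_4$ has ratio $\lambda:(1-\lambda)$ and all the others are bisections, so this tree is $\rho$-balanced. Call its leaves *rooms*.

Each wall is a full side of the room to its left ($W_1,W_4$), below it ($W_2,W_5$), or above it ($W_3,W_6$). These six *back rooms* are distinct.

*Step 2: the tubes.* Let $0<\xi\ll\eta\ll1$. For a wall $W$ of length $w$, use Cartesian coordinates $(s,t)$ in which $W=[0,w]\times\{0\}$ and the back room lies in $t\le0$. Choose finitely many points $s_i\in(0,w)$, independently of $\xi$, that avoid the corners of the rooms and divide $[0,w]$ into intervals shorter than $\eta h/2$. The *threads* of $W$ are the following subsets of $\mathbb R^2\times Z$:

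$$\begin{aligned}
&\text{straight:} && s=s_i,\quad t=\xi, && \text{for all } i;\\
&\text{slanted:} && s=s_i+\eta(z_1-\tfrac12),\quad t=-\xi, && \text{for } s_i\in[4\eta,w-4\eta].
\end{aligned}$$

The *center* of a thread is its $u$-position at $z_1=1/2$. For small $\xi$, the centers are distinct interior points of rooms.

Cut each room into thin parallel strips, parallel to the wall if it is a back room. Then cut the strips crosswise, until each center is alone in a rectangle of diameter less than $\xi$. We cut only rectangles that contain a center, we avoid the centers, and we keep the larger fraction below $\min(\rho,2/3)$. Make the strips so thin that the slanted centers of each wall lie in a strip containing no other center.

Take the product of this partition with $Z$. In each of the six strips containing slanted centers, replace every crosswise cut $s=c$ by $s=c+\eta(z_1-\frac12)$. These cuts have $\eta<c<w-\eta$, so they stay inside the strip and no volume changes. We obtain a $\rho$-balanced tree in which every thread lies in its own leaf. This leaf is a tube whose sections $z=\mathrm{const}$ have diameter less than $\xi$. These tubes are the $A_i$.

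*Step 3: a wall can be split only along itself.* Fix $\eta$ and a grid cube $I$, and consider the threads of $W$ at $\xi=0$. Call a thread, and its tube, *active* if it is slanted, or if it is straight and meets a slanted thread over the interior of $I$.

Over the interior of $I$, a slanted thread sweeps an open $s$-interval of length $\eta h$. Consecutive intervals overlap in length greater than $\eta h/2$, so consecutive slanted threads cross a common straight one. Hence the active threads are connected through crossings over the interior of $I$.

Normalize affine functions by $\|g\|_{L_\infty(D)}=1$, and let $g_W$ be a normalized function vanishing on $W\times Z$. Say that $g$ *splits* a family of sets if each member lies in $\{g\ge0\}$ or in $\{g\le0\}$, and both cases occur. Let $\mathcal S(W)$ be the family of members of $\mathcal S$ that lie in active tubes of $W$. We claim that $\xi=\xi(\eta)<\eta$ can be chosen so that, under the hypotheses of the lemma,

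$$g\text{ splits }\mathcal S(W)\quad\Longrightarrow\quad\min_\pm\|g\pm g_W\|_{L_\infty(D)}<\eta. \tag{4.3}$$

Otherwise, there are counterexamples with $\xi\to0$, with $W$ and $I$ fixed, and with functions converging to a normalized $g\ne\pm g_W$. Each active tube contains a member whose projection covers $I$. So $g$ does not change sign on any active limit thread over $I$. Moreover, $g\ge0$ on one such thread and $g\le0$ on one, possibly the same.

If $g$ vanished at a crossing over the interior of $I$, it would vanish on both threads through that point. Their affine hull is the hyperplane $t=0$, so we would have $g=\pm g_W$. Thus $g$ is nonzero at all these crossings, and by connectedness it has the same sign at all of them. Since every active thread contains a crossing, this contradicts the existence of both a thread with $g\ge0$ and a thread with $g\le0$. This proves (4.3).

*Step 4: the order of the cuts is forced.* We show that the lemma holds with $\gamma=\eta$ when $\eta$ is small. Suppose not, and take counterexamples along a sequence $\eta\to0$, with $I$ fixed. Let

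$$\mathcal F_4:=\{W_4,W_5,W_6\},\quad\mathcal F_3:=\mathcal F_4\cup\{W_3\},\quad\mathcal F_2:=\mathcal F_4\cup\{W_2\},\quad\mathcal F_1:=\{W_1,\dots,W_6\},$$

and let $\mathcal S_j:=\bigcup_{W\in\mathcal F_j}\mathcal S(W)$. We claim that, along any subsequence,

$$g_\eta\text{ splits }\mathcal S_j\ \text{ and }\ g_\eta\to g\quad\Longrightarrow\quad g=\pm g_{W_j}. \tag{4.4}$$

Pass to a further subsequence on which, for each $W\in\mathcal F_j$, either $g_\eta$ always splits $\mathcal S(W)$ or $\mathcal S(W)$ always lies on the same side. In the first case $g=\pm g_W$ by (4.3). In both cases $g$ does not change sign on $W\times I$, because the slanted threads become dense there.

If no wall is split, then, since the union of the walls in $\mathcal F_j$ is connected, two walls that meet lie on opposite sides. Their common point $v$ is in the relative interior of one of them, say $W$. Then $g$ vanishes on $\{v\}\times I$, and hence on $W\times I$.

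In every case, therefore, $g=\pm g_W$ for some $W\in\mathcal F_j$. If $W\ne W_j$, the line through $W$ crosses the relative interior of another wall of $\mathcal F_j$, and $g$ changes sign there. This proves (4.4).

Let $\Omega_j$ be the smallest cell of $\mathcal Q$ containing all members of $\mathcal S_j$. These members are at least two cells with disjoint interiors, so the cut of $\Omega_j$ splits $\mathcal S_j$. By (4.4), this cut converges to the hyperplane through $W_j\times Z$.

For $j\le3$ and small $\eta$, the cut of $\Omega_j$ cannot split $\mathcal S_4$, by (4.4) with $j=4$. So $\Omega_4$ lies on one side of it, necessarily the side containing $W_5\times I$. Thus $\Omega_4$ lies in three half-spaces that converge to

$$\{u_1\ge\tfrac12\},\qquad\{u_2\ge\tfrac12\},\qquad\{u_2\le\tfrac34\},$$

and its own cut converges to $\{u_1=a\}$.

*Step 5: this cut is too uneven.* Let $\Omega^-$ and $\Omega^+$ be the left and right children of $\Omega_4$. By step 4, $\Omega^-$ lies in the product of $Z$ with a rectangle tending to $R^-$. In particular $\Omega^-\subset\langle D\rangle\cap D$ for small $\eta$, and

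$$|\Omega^-|\le(|R^-|+o(1))\,\phi(D).$$

Consider the first and last slanted tubes of $W_5$ and of $W_6$. For each of these four tubes $A$, we have $\langle A\rangle\subset\Omega_4$. The set $\pi(\langle A\rangle\cap A)$ lies in $\pi(\langle D\rangle\cap D)$, and its measure exceeds $\phi(D)-\eta$ because (4.1) fails. The four projections therefore intersect in measure at least $\phi(D)-4\eta$.

Over each $z$ in this intersection, $\Omega_4$ contains points within $O(\eta)$ of the four corners of $R^+$. By convexity,

$$|\Omega^+|\ge(|R^+|-o(1))(\phi(D)-4\eta).$$

Since $\phi(D)\ge|I|$, (4.2) gives $|\Omega^-|/|\Omega^+|<(1-\rho_0)/\rho_0$ for small $\eta$. This is impossible in a $\rho_0$-balanced tree. ∎

*Proof of Proposition 4.2.* A convex body in $Z$ of measure at least $\delta$ has inradius at least $\delta/(2(d-2))$, because its measure is at most its inradius times its surface area. Choose $h$ so that every such body contains a grid cube.

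Take the configuration of Lemma 4.3, copy it into each of its $k$ tubes, and continue for $m$ generations. Let $\mathcal A$ be the family of the $k^m$ tubes of the last generation.

Fix a competitor and a grid cube $I$. Call $A\in\mathcal A$ *occupied* if it contains a cell whose projection contains $I$. Choose one such cell in each occupied tube, and let $\mathcal S$ be the resulting family. In every tube $A$ of generation $0,\dots,m-1$, mark one of its $k$ subtubes $A'$ as follows. If some subtube contains no member of $\mathcal S$, mark one of those. Otherwise mark one with $\phi(A')\le\phi(A)-\gamma$, which exists by Lemma 4.3 applied in $A$.

Since $\phi$ is monotone and takes values in $[0,1]$, the chain leading to an occupied tube contains at most $1/\gamma$ marked tubes. For a uniformly chosen member of $\mathcal A$, the number of marked tubes in its chain is binomial with parameters $m$ and $1/k$. So for large $m$, independently of the competitor and of $I$, the proportion of occupied tubes is at most $h^{d-2}/2$. Summing over the $h^{2-d}$ grid cubes completes the proof. ∎

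*Proof of Theorem 4.1.* We first note that there is $c_1=c_1(d,r)\in(0,1/4]$ such that, for every convex body $\Omega$ and measurable $V\subset\Omega$,

$$|V|\le c_1|\Omega|\quad\Longrightarrow\quad E(\mathbf 1_V,\Omega)_\tau^\tau\ge c_1^\tau|V|. \tag{4.5}$$

Indeed, (2.1) gives $\|P\|_\infty\le C_0|\Omega|^{-1}\|P\|_1$ on $\Omega$. Hence $|P|\ge\|P\|_\infty/(2C_0)$ on a set of measure at least $|\Omega|/(2C_0)$. Take $c_1:=1/(4C_0)$. If $\|P\|_\infty\le1/2$, then $|\mathbf 1_V-P|\ge1/2$ on $V$. Otherwise $|P|\ge c_1$ on a subset of $\Omega\setminus V$ of measure at least $c_1|\Omega|\ge|V|$.

Fix a power $\omega$ of $1/2$ with $4d\omega\le(1-\rho)c_1$. The *core* $K_A$ of a tube $A$ is the copy in $A$ of $[\frac12,\frac12+\omega]^2\times Z$. It can be reached from $A$ by bisections.

Suppose that a convex body $\Omega\subset D$ meets $K_A$ and is not contained in $A$. In the coordinates that identify $A$ with $D$, one of $u_1,u_2$ then has oscillation at least $1/4$ on $\Omega\cap A$. So by (2.2),

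$$\Omega\not\subset A\quad\Longrightarrow\quad|\Omega\cap K_A|\le(1-\rho)c_1|\Omega\cap A|. \tag{4.6}$$

*The function.* Choose $\rho_j\in[1/2,\rho)$ with $\rho_j\uparrow\rho$, and put $\delta_j:=4^{-j/(\alpha\tau)}$. By bisections, cut off the slabs $[2^{-j},2^{1-j}]\times[0,1]^{d-1}$, $j\ge1$, and divide the $j$th slab into $2^{i_j}$ congruent tubes. Into each of these, copy the tree of Proposition 4.2 for $\rho_0=\rho_j$ and $\delta=\delta_j$. Let $\mathcal A_j$ be the union of the copies of $\mathcal A$ in the $j$th slab.

Cut out the core of each tube in each $\mathcal A_j$, and complete the tree by bisections. This gives $\mathcal P\in\mathrm{BSP}(\rho)$. Define

$$f:=\sum_{j\ge1}\sum_{A\in\mathcal A_j}f_A\mathbf 1_{K_A},\qquad f_A:=\big(2^j\,\#\mathcal A_j\big)^{-1/\tau}|K_A|^{-1/p}.$$

Increasing $i_j$ by one multiplies the values $f_A$ in the $j$th slab by $2^{-\alpha}$. We choose the $i_j$ so that $0\le f\le1$.

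*The upper bound.* A cell of $\mathcal P$ with $E(f,\Omega)_\tau\ne0$ is a proper ancestor of every core that it meets in positive measure. Using $E(f,\Omega)_\tau\le\|f\|_{L_\tau(\Omega)}$ and (1.1), we obtain

$$|f|_{\alpha,\mathcal P}^\tau\le\sum_Af_A^\tau|K_A|\sum_{\Omega\supsetneq K_A}|\Omega|^{-\alpha\tau}\le C\sum_Af_A^\tau|K_A|^{\tau/p}=C\sum_j2^{-j}<\infty.$$

*The lower bound.* Let $\mathcal Q\in\mathrm{BSP}(\rho_0)$, $\rho_0<\rho$, and take any $j$ with $\rho_j\ge\rho_0$. Call $\Omega\in\mathcal Q$ *light* for $A\in\mathcal A_j$ if $|\Omega\cap K_A|\le c_1|\Omega\cap A|$. Since $E(f,\Omega)_\tau^\tau\ge\sum_AE(f,\Omega\cap A)_\tau^\tau$, (4.5) gives

$$|f|_{\alpha,\mathcal Q}^\tau\ge c_1^\tau\sum_{A\in\mathcal A_j}f_A^\tau\int_{K_A}\ \sum_{\substack{\Omega\ni x\\ \Omega\text{ light for }A}}|\Omega|^{-\alpha\tau}\,dx. \tag{4.7}$$

By Proposition 4.2, at least half of the tubes $A\in\mathcal A_j$ contain no cell with $|\pi\Omega|\ge\delta_j$. Fix such an $A$ and a point $x\in K_A$. We claim that $x$ lies in a light cell of volume at most $C\delta_j|K_A|$, where $C=1/((1-\rho)c_1)$.

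Follow a branch of cells containing $x$. If all of them are light, the claim holds because their volumes tend to zero. Otherwise, let $\Omega'$ be the first one that is not light. By (4.6), $\Omega'\subset A$. So $\Omega'$ is not the root, and its parent $\Omega$ is light and satisfies

$$|\Omega\cap K_A|>c_1|\Omega'|\ge(1-\rho)c_1|\Omega|.$$

By (4.6) again, $\Omega\subset A$. Thus $|\pi\Omega|<\delta_j$, whence $|\Omega\cap K_A|\le\delta_j|K_A|$, and the claim follows.

Substituting in (4.7), we find

$$|f|_{\alpha,\mathcal Q}^\tau\ge c\,\delta_j^{-\alpha\tau}2^{-j}=c\,2^j,$$

with $c>0$ independent of $j$. Hence $|f|_{\alpha,\mathcal Q}=\infty$. ∎

## 5. Discussion

For a bounded image, Theorem 3.2 shows that (1.1) does not change the critical exponent. If the prunings of any planar BSP, however uneven, converge at the rate $n^{-\beta}$, then the image lies in $\mathcal{GB}^{\alpha,r}_\tau(\rho)$ for every $\alpha<\beta$ and every $1/2<\rho<1$. For volume data the corresponding statement is false, and imposing balance can nearly halve the exponent.

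We have counted leaves, whereas [7] counts the terms of a sum $\sum_{k\le n}\mathbf 1_{\Omega_k}P_k$ with arbitrary $\Omega_k\in\mathcal P$. On a balanced tree the two counts give the same critical exponent for $f\in L_q$, $q>p$. Indeed, outside at most $n$ cells of level $m$, such a sum is piecewise polynomial on a pruning with at most $nm+1$ leaves, and (3.3) applies with $m=C\log n$. Without balance, counting terms ignores the complexity of the cells. For example, a single term then approximates the indicator of a disk arbitrarily well.

Three questions remain open. We do not know whether the spaces $\mathcal{GB}^{\alpha,r}_\tau(\rho)$ depend on $\rho$ when $d=2$, where the crossing layers of Lemma 4.3 have no analogue. For $d\ge3$, our results place the infimum of $a(f)$, over bounded $f$ with $a_1(f)\ge\alpha$, between $\alpha/\kappa$ and $\alpha/\kappa+2/p$, but they do not determine the additive term. Finally, our proof of Theorem 3.1 covers neither exact bisection, $\rho=1/2$, nor functions that lie in no $L_q$ with $q>p$.
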